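\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\EX{\mathrm{E}}
\newcommand\ord{\operatorname{ord}}
\newcommand\bp{\mathbf{p}}
\newcommand\cD{\mathcal{D}}
\newcommand\cT{\mathcal{T}}

\title{Which Peres-Style Recursive Algorithms\\ Reach the Entropy Bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A binarization tree turns a rule for extracting random bits from a few coin
tosses into a recursive algorithm in the style of Peres. The tree conserves
entropy, and this has been taken to imply that the output rate approaches the
entropy bound. We show that it does not, and we determine, for coins, exactly
which trees reach the bound. The test compares eight numbers that are read off
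the tree. A tree reaches the bound either for every bias in $(0,1)$ or for
none. Its redundancy on $n$ tosses, in the worst case over the bias, is
$O(n^{1-c})$, $n/(\log n)^{\Theta(1)}$, $n/(\log\log n)^{\gamma+o(1)}$ with an
explicit $\gamma$, or $\Theta(n)$. The tree shows which case holds, and all
four occur with blocks of three tosses. For loaded dice we give a sufficient
condition for redundancy $O(n^{1-c})$, which the base functions in Pae's
examples all satisfy.
\end{abstract}

\section{Introduction}
Suppose that a coin has an unknown bias and that we want fair bits from it.
Von Neumann~\cite{vN} reads the tosses in pairs, outputs a bit for each of
$01$ and $10$, and discards the other pairs. Peres~\cite{peres} keeps the
discarded information in two strings, the parities $u(x)$ of the pairs and the
values $v(x)$ of the equal pairs, and calls the same procedure on both. The
resulting algorithm, like that of Elias~\cite{elias}, is \emph{asymptotically
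optimal}: its output rate tends to the Shannon entropy of the coin.

Pae extended the recursion to loaded dice~\cite{pae15}, and then derived it,
with many others, from \emph{binarization trees}~\cite{pae-trees,pae18}. The
leaves of such a tree are the blocks of $k$ input symbols. Some nodes produce
output, and together they form the base function $\Psi_1$. Every other
internal node records which way each block turns there. These records are the
auxiliary functions $u_1,\dots,u_l$ of the recursion
\begin{equation}\label{eq:rec}
\Psi(x)=\Psi_1(x)*\Psi(u_1(x))*\dots*\Psi(u_l(x)),
\end{equation}
where $*$ denotes concatenation. Pae shows that the output is unbiased. He
also argues that the algorithm is asymptotically optimal, on the ground that
the entropy is a fixed point of the equation for the output
rate~\cite[Section 2.3]{pae18}. That argument uses no special property of the
tree.

Consider, however, the following functions on three bits, where $\lambda$ is
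the empty string. They come from a binarization tree, called $\cT_1$ in
Section~\ref{sec:three}.
\begin{equation}\label{eq:table}
\begin{tabular}{c|c|c|c|c|c|c|c}
\hline
$x$&$\Psi_1$&$u_1$&$u_2$&$u_3$&$u_4$&$u_5$&$u_6$\\
\hline
000&$\lambda$&0&0&0&0&$\lambda$&$\lambda$\\
001&$\lambda$&0&0&0&1&$\lambda$&$\lambda$\\
010&$\lambda$&0&0&1&$\lambda$&$\lambda$&$\lambda$\\
100&$\lambda$&0&1&$\lambda$&$\lambda$&$\lambda$&$\lambda$\\
011&0&1&$\lambda$&$\lambda$&$\lambda$&0&$\lambda$\\
101&1&1&$\lambda$&$\lambda$&$\lambda$&0&$\lambda$\\
110&$\lambda$&1&$\lambda$&$\lambda$&$\lambda$&1&0\\
111&$\lambda$&1&$\lambda$&$\lambda$&$\lambda$&1&1\\
\hline
\end{tabular}
\end{equation}
In every row, the number of 1's in $x$ equals the length of $\Psi_1(x)$ plus
the number of 1's passed to the recursive calls. By induction, $\Psi(x)$ is
never longer than the number of 1's in $x$. So a fair coin yields at most half
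a bit per toss. Yet if we exchange $0$ and $1$ in the column $u_4$, the
algorithm becomes asymptotically optimal for every bias.

This raises the question of which trees reach the entropy bound. We answer it
for coins, for every block length and every output alphabet
(Theorem~\ref{thm:main}). The answer depends on how the tree treats a coin
that almost always shows the same face, and it is expressed by four numbers
for each face. Although the test looks only at extreme biases, a tree that
fails it falls short at \emph{every} bias in $(0,1)$. The trees that pass it
converge at one of three very different speeds. For example, one tree on three
bits has worst-case redundancy $n/(\log\log n)^{\log_2(5/4)+o(1)}$. For loaded
dice we prove a sufficient condition (Theorem~\ref{thm:dice}), which confirms
the optimality of the particular trees in~\cite{pae18}.

The closest quantitative results concern the original Peres algorithm. Lim,
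Liao and Yao~\cite{lly} showed that its redundancy on a fair coin is
$n^{\theta+o(1)}$, where $2^\theta$ is the golden ratio.
Garivier~\cite{garivier} proved the bound $O(n^{0.793}\log n)$ uniformly in
the bias, by an exact accounting of the 1's in the input. The first identity
of Lemma~\ref{lem:cons} is the analogue of his charge identity for a general
tree. Our drift estimates follow the Lyapunov function method of Foster and
Lamperti~\cite{foster,lamperti}.

\section{Binarization Tree and Its Signatures}
We first fix the class of algorithms and express the redundancy through a
linear operator. Then we define the numbers that enter the test and state the
main theorem. Entropies are in nats. The letters $c$ and $C$ denote positive
constants that may change from line to line.

\subsection{Recursion Defined by a Tree}
Fix an input alphabet $\Sigma=\{0,\dots,m-1\}$, a block length $k\ge2$ and an
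output alphabet of size $d\ge2$.

\begin{definition}[after \cite{pae18}]
A \emph{binarization tree} is a rooted tree whose leaves are labeled
bijectively by $\Sigma^k$ and whose internal nodes are of two kinds.
\begin{itemize}
\item An \emph{output node} has $d^j$ children for some $j\ge1$. They are
leaves, their blocks are permutations of one another, and their edges are
labeled by the $d$-ary strings of length $j$.
\item An \emph{auxiliary node} has $j$ children, $2\le j\le m$, with edges
labeled $0,\dots,j-1$.
\end{itemize}
There is at least one output node.
\end{definition}

The component function of a node $v$ sends a block to the label of the edge
by which its path leaves $v$, and to $\lambda$ if the path avoids $v$. The
output nodes together give $\Psi_1$, and the auxiliary nodes give
$u_1,\dots,u_l$. These functions act on longer strings block by block, and an
incomplete last block is dropped. Then \eqref{eq:rec} defines $\Psi$, with
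$\Psi(x)=\lambda$ for $|x|<k$. The output is unbiased by the structure lemma
of~\cite{pae18}. Only its length concerns us here.

Let $x$ consist of $n$ independent samples from a distribution $\bp$ on
$\Sigma$. The \emph{redundancy} and its worst case are
\[
R_n(\bp)=nH(\bp)-\ln d\cdot\EX|\Psi(x)|,\qquad R_n^*=\sup_{\bp}R_n(\bp).
\]
The tree is \emph{optimal at} $\bp$ if $R_n(\bp)/n\to0$.

\subsection{Loss of a Tree}
Let $P(v)$ be the probability that a block passes through $v$, and let
$\pi(v)$ be the branching distribution at $v$. Omitting nodes with $P(v)=0$,
put
\[
Af(\bp)=\frac1k\sum_{v\text{ auxiliary}}P(v)f(\pi(v)),\qquad
r_1(\bp)=\frac1k\sum_{v\text{ output}}P(v)H(\pi(v)).
\]
The chain rule for entropy, which is the entropy lemma of~\cite{pae18}, says
that
\begin{equation}\label{eq:entropy}
H=r_1+AH.
\end{equation}
So $g_\nu=A^\nu H$, the entropy not yet extracted at depth $\nu$, decreases to
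a limit $g\ge0$ with $Ag=g$. We call $g$ the \emph{loss} of the tree, and we
write $g_\nu^*=\sup_\bp g_\nu(\bp)$. Both $H$ and $H-g$ solve the rate
equation $r=r_1+Ar$. The algorithm attains the second.

\begin{lemma}[Loss Lemma]\label{lem:loss}
For all $n\ge1$ and $\nu\ge0$,
\[
n\,g_{\lfloor\log_k n\rfloor}\le R_n\le n\,g_\nu+(l+1)^\nu k\ln m .
\]
In particular, $R_n/n\to g$. If $f\le H$ and $f\le Af$, then $f\le g$.
\end{lemma}
\begin{proof}
The string of an auxiliary node $v$ has a binomial length $N_v$ with mean
$\lfloor n/k\rfloor P(v)$. Given $N_v$, its symbols are independent with
distribution $\pi(v)$. By \eqref{eq:entropy},
\[
R_n(\bp)=(n\bmod k)H(\bp)+\sum_{v\text{ auxiliary}}\EX R_{N_v}(\pi(v)).
\]
The upper bound follows by induction on $\nu$, starting from $R_n\le nH$. The
bound $R_n\ge ng_\nu$ for $n<k^{\nu+1}$ also follows by induction, since
$R_n=nH$ for $n<k$, $N_v\le n/k$ and $g_\nu\le H$. Finally,
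$f\le A^\nu f\le A^\nu H$ for all $\nu$.
\end{proof}

Taking $\nu=\lfloor c\ln n\rfloor$ with $c$ small, we get
\begin{equation}\label{eq:transfer}
n\,g^*_{\lfloor\log_k n\rfloor}\le R_n^*\le
n\,g^*_{\lfloor c\ln n\rfloor}+O(\sqrt n).
\end{equation}

\subsection{Ends and Signatures}
From now until Section~\ref{sec:dice}, the source is a coin, so $m=2$. A coin
is \emph{nondegenerate} if both faces have positive probability. The interval
of biases has two \emph{ends}: at the end $z\in\{0,1\}$, the face $z$ is
almost sure and the face $\bar z=1-z$ is rare. The following notions all refer
to a fixed end $z$.

The \emph{weight} of a block is the number of times $\bar z$ occurs in it. For
a node $v$, let $F_v(t)$ be the sum of $t^{\text{weight}}$ over the leaves
below $v$. Write $\ord F$ for the lowest degree that occurs in $F$, with
$\ord0=\infty$. Thus $\ord F_v$ is the \emph{least weight} below $v$.

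An internal node is a \emph{tie} if its children have the same least weight,
and that weight is its \emph{order}. Every output node is a tie. Any other
internal node $v$ has two children $v^-$ and $v^+$, with least weights
$\alpha_v<\beta_v$. Its \emph{order} is $\beta_v$, and we put
$\Delta_v=\beta_v-\alpha_v$. It is a \emph{step} if $\Delta_v=1$ and a
\emph{skip} if $\Delta_v\ge2$. Let $z_v$ be the label of the edge to $v^-$. A
step or skip is \emph{crossing} if $z_v\ne z$. With $\min\emptyset=\infty$,
define
\begin{align*}
\mu_z&=\text{the least order of a tie},\\
\sigma_z&=\text{the least order of a skip},\\
\delta_z&=\min\{\,2\ord(F_{v^+}-tF_{v^-})-\beta_v: v\text{ a step}\,\},\\
\chi_z&=\text{the least order of a crossing node}.
\end{align*}
We always have $1\le\mu_z\le k$, $\sigma_z\ge2$, $\delta_z\ge1$ and
$\chi_z\ge1$. Informally, ties draw a very biased coin back toward fairness,
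skips make it much more biased, steps make its bias wander, and crossing nodes
send it to the other end. The four numbers tell how rarely these things
happen.

\begin{definition}
The end $z$ is \emph{open} if $\chi_z\le\min(\mu_z,\sigma_z,\delta_z)$, and
\emph{closed} otherwise. If some end is closed, the \emph{signatures} of the
tree are the triples $(\mu_z,\sigma_z,\delta_z)$ of its closed ends. If both
ends are open, the tree has the single signature
\[
\Bigl(\min_z(\mu_z-\chi_z),\ \min_z(\sigma_z-\chi_z),\
\min_z(\delta_z-\chi_z)\Bigr).
\]
A triple $(\mu,\sigma,\delta)$ is \emph{tight} if $\sigma>\mu$ and
$\delta\ge\mu$. The tree is \emph{tight} if all its signatures are tight.
\end{definition}

For a step or skip $v$, let $c_v$ be the number of leaves of weight $\beta_v$
below $v^+$. At an open end $z$, put
\begin{equation}\label{eq:Q}
Q(M)=\sum_{\substack{v\text{ noncrossing skip}\\ \beta_v=\chi_z}}
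c_v(\Delta_v^M-\Delta_v)
-\sum_{\substack{v\text{ crossing}\\ \beta_v=\chi_z}}c_v\Delta_v .
\end{equation}
If the first sum is not empty, then $Q(1)<0$ and $Q$ increases to infinity. In
that case define $\gamma>0$ by $Q(1+\gamma)=0$.

\begin{theorem}\label{thm:main}
Consider a binarization tree for a coin. If it is not tight, then it is
optimal at no nondegenerate coin, and $R_n^*=\Theta(n)$. If it is tight, then
it is optimal at every coin, and exactly one of the following holds.
\begin{enumerate}
\item[(a)] For each end $z$, either $\mu_z=1$ or $\chi_z=\mu_{\bar z}=1$. Then
$R_n^*=O(n^{1-c})$ for some $c>0$.
\item[(b)] Some open end $z$ has a noncrossing skip of order $\chi_z$. Then
$R_n^*=n/(\log\log n)^{\gamma+o(1)}$.
\item[(c)] Neither condition holds. Then $R_n^*=n/(\log n)^{\Theta(1)}$.
\end{enumerate}
\end{theorem}

The conditions in (a) and (b) exclude each other, because (b) forces
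$\mu_z\ge\chi_z\ge2$. In case (b) the other end is closed, since otherwise the
signature would have $\sigma=0$ and would not be tight. So $\gamma$ is well
defined.

The condition in (a) by itself implies tightness. Under it, a closed end has
$\mu_z=1$ and an open end has $\chi_z=1$. If both ends are open, the signature
has $\mu=0$ and $\sigma\ge1$.

The passage from extreme biases to all biases rests on a combinatorial fact,
which we prove in the Appendix. For a step or skip, write
$t_v(t)=F_{v^+}(t)/F_{v^-}(t)$.

\begin{lemma}[Rigidity Lemma]\label{lem:rigid}
Fix an end $z$, a real $\tau>0$ and an integer $1\le j\le\mu_z$. Suppose that
$t_v(\tau)\ge\tau$ for every step $v$ of order less than $j$. Then
$t_v(\tau)=\tau$ for all these steps, $\sigma_z>j$, and $\delta_z\ge j$.
\end{lemma}

\section{Asymptotic Optimality Revisited}
This section proves Theorem~\ref{thm:main}. All coins in it are nondegenerate.
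This loses nothing, since $g_\nu=0$ at the other two coins, and every $\pi(v)$
of a nondegenerate coin is nondegenerate.

\subsection{Drift near an End}
Let $(z,s)$ denote the coin that shows $\bar z$ with probability $s$. Its odds
are $t=s/(1-s)$, and $P(v)=(1-s)^kF_v(t)$. We use the coordinate
\[
G=G(s)=H(s)/s .
\]
It is decreasing in $s$. As $s\to0$, we have $G=\ln(1/s)+O(1)$ and
$dG/d\ln t\to-1$.

At a step or skip $v$, the branching distribution is the coin $(z_v,s_v)$,
where $s_v=P(v^+)/P(v)$. Its odds are $t_v(t)$. Put $G_v=G(s_v)$ and
$w_v=P(v^+)/(ks)$, and define
\[
J=\frac1{ks}\sum_{\text{ties}}P(v)H(\pi(v)),\quad
S=\sum_{\text{skips}}w_v,\quad
V=\sum_{\text{steps}}w_v(G_v-G)^2,\quad
X=\sum_{\text{crossing}}w_v .
\]
An unmarked sum $\sum_v$ runs over all steps and skips. All asymptotics below
are for $s\to0$, with the convention $s^\infty=0$.

\begin{lemma}[Conservation Lemma]\label{lem:cons}
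We have
\[
\sum_vw_v\Delta_v=1,\qquad \sum_vw_vG_v=G-J .
\]
Moreover, $w_v\sim c_vs^{\beta_v-1}/k$, $G_v=\Delta_vG+O(1)$, and
\[
J\asymp s^{\mu_z-1},\qquad S\asymp s^{\sigma_z-1},\qquad
V\asymp s^{\delta_z-1},\qquad X\asymp s^{\chi_z-1}.
\]
\end{lemma}
\begin{proof}
Along the path to a block, the least weight below the current node rises from
$0$ to the weight of the block. It changes only at a move from some $v$ to
$v^+$, where it rises by $\Delta_v$. Taking expectations gives
$ks=\sum_v\Delta_vP(v^+)$. The second identity is \eqref{eq:entropy}, because
$P(v)H(\pi(v))=P(v^+)G_v$.

The estimates for $w_v$, $G_v$, $S$ and $X$ follow from the lowest terms of
the polynomials $F_v$. A tie of order $\beta$ has $P(v)\asymp s^\beta$, and
its $\pi(v)$ tends to a nondegenerate distribution. This gives the estimate
for $J$. For a step, let $\omega=\ord(F_{v^+}-tF_{v^-})$. The ratio $t_v/t$
has a positive limit, and $|t_v/t-1|\asymp s^{\omega-\beta_v}$. Hence
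$|G_v-G|\asymp s^{\omega-\beta_v}$ and
$w_v(G_v-G)^2\asymp s^{2\omega-\beta_v-1}$.
\end{proof}

For a smooth function $\varphi$, put
\[
D\varphi=\sum_vw_v\varphi(G_v)-\varphi(G),\qquad
D^\circ\varphi=D\varphi-\sum_{\text{crossing}}w_v\varphi(G_v).
\]
The two identities of the lemma give the exact formula
\begin{equation}\label{eq:D}
D\varphi=-J\varphi'(G)+\sum_vw_v
\bigl[\varphi(G_v)-\Delta_v\varphi(G)-\varphi'(G)(G_v-\Delta_vG)\bigr].
\end{equation}
For a step, the bracket is a second-order Taylor remainder. For a skip, we
evaluate it using $G_v=\Delta_vG+O(1)$ and $2\le\Delta_v\le k$. For small $s$
this yields
\begin{align}
D(G)&=-J,\qquad
\Gamma:=D(-\sqrt G)\ge c\bigl(VG^{-3/2}+S\sqrt G\bigr),\label{eq:sqrt}\\
D(e^{\eta G})&=e^{\eta G}\bigl(-\eta J+O(\eta^2V)+O(Ss^{-1/2})\bigr)
\qquad\bigl(-k\le\eta\le\tfrac1{2k}\bigr).\label{eq:exp}
\end{align}
The constants in \eqref{eq:exp} do not depend on $\eta$. At an open end we
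have $J,V=O(X)$, so \eqref{eq:D} also gives, for fixed $M>1$,
\begin{equation}\label{eq:power}
D^\circ(G^M)=\tfrac1k\,s^{\chi_z-1}G^M\bigl(Q(M)+o(1)\bigr).
\end{equation}

We will use a pair of test functions $W_0,W_1$, one for each end. The
\emph{drift} of the pair at the coin $(z,s)$ is
\[
\cD=\sum_vw_vW_{z_v}(G_v)-W_z(G).
\]

\subsection{Trees That Lose Entropy}
\begin{lemma}\label{lem:trunc}
Let $s_0<1/2$. Suppose that $W_z(G(s))\le0$ for both $z$ and all $s\ge s_0$,
and that $\cD\ge0$ wherever $W_z(G(s))>0$. Define
$f(z,s)=s\max(W_z(G(s)),0)$ for $s\le1/2$. Then $f\le Af$.
\end{lemma}
\begin{proof}
We have $f\ge0$, and $f(z,s)\ge sW_z(G(s))$ for all $0<s<1$. Also
$P(v)s_v=ksw_v$. So $Af-f\ge s\cD\ge0$ wherever $f>0$. Elsewhere the claim is
trivial.
\end{proof}

\begin{lemma}\label{lem:leak}
If a closed end has a signature that is not tight, then $g>0$ near that end.
If both ends are open and the tree is not tight, then $g>0$ near both ends.
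\end{lemma}
\begin{proof}
In each case we give test functions that contain a term $-K\sqrt G$. Their
drift is nonnegative at the relevant ends for $s<s_0$, where $s_0$ does not
depend on $K\ge1$. For large $K$, Lemma~\ref{lem:trunc} then gives a function
$f\le Af$. It satisfies $f\le H$, so $g\ge f$ by the loss lemma.

Let $z$ be closed and not tight. Then $\sigma_z\le\mu_z$ or $\delta_z<\mu_z$,
so $J=o(\Gamma)$ by \eqref{eq:sqrt}. Since $z$ is closed, it follows that
$\min(\sigma_z,\delta_z)<\chi_z$, so $XG=o(\Gamma)$. Take $W_z=G-K\sqrt G$ and
$W_{\bar z}=0$. At the end $z$,
\[
\cD\ge-J+K\Gamma-\sum_{\text{crossing}}w_vG_v\ge(1-o(1))\Gamma\ge0 .
\]

Now let both ends be open, and put $a=\min_z(\mu_z-\chi_z)\ge0$. Then
$J=O(s^aX)$ at both ends. Call an end \emph{strong} if $\sigma_z-\chi_z\le a$
or $\delta_z-\chi_z<a$, and \emph{weak} otherwise. Since the tree is not
tight, at least one end is strong. Take
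\[
W_z=G-K\sqrt G\ \text{ at a strong end},\qquad
W_z=G-K\sqrt G-Be^{-aG}\ \text{ at a weak end},
\]
where $B>0$ will be fixed. At a strong end $s^aX=o(\Gamma)$, and
\[
\cD\ge-J+K\Gamma-B\sum_{\text{crossing}}w_ve^{-aG_v}
\ge\Gamma-(B+1)\,O(s^aX).
\]
For any fixed $B$ this is positive when $s$ is small. At a weak end,
\[
\cD=-J+K\Gamma-B\,D(e^{-aG})+B\sum_{\text{crossing}}w_ve^{-aG_v}.
\]
Here $\sigma_z>\chi_z$, so the crossing nodes of order $\chi_z$ are steps, and
the last sum is at least $cs^aX$. Also $S=O(sX)$, and if $a\ge1$ then
$J,V=O(sX)$. By \eqref{eq:exp}, $D(e^{-aG})=o(s^aX)$. So $\cD\ge0$ for small
$s$, once $B$ is large enough.
\end{proof}

\begin{theorem}\label{thm:everywhere}
If the tree is not tight, then $g>0$ at every nondegenerate coin.
\end{theorem}
\begin{proof}
Suppose that $g$ has a zero. Since $g=Ag$ and $g\ge0$, the set of zeros is
mapped into itself by $\pi(v)$ for every auxiliary $v$. By continuity, so is
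its closure $Z$ in the set of nondegenerate coins. If $g>0$ near the end $z$,
then the odds $t$ at that end attain a minimum $\tau_z>0$ on $Z$. Whenever
both minima below are defined, a step or skip $v$ at the end $z$ satisfies
\begin{equation}\label{eq:tau}
t_v(\tau_z)\ge\tau_{z_v}.
\end{equation}

Suppose that $z$ is closed and not tight, so that $\tau_z$ is defined by
Lemma~\ref{lem:leak}. Let $j=\min(\mu_z,\chi_z)$. Steps of order less than $j$
are noncrossing, so the rigidity lemma applies with $\tau=\tau_z$. It gives
$\sigma_z>j$ and $\delta_z\ge j$. Thus $z$ is tight if $j=\mu_z$, and open if
$j=\chi_z$. Both are contradictions.

Suppose that both ends are open, so that both minima are defined. The rigidity
lemma with $j=\chi_z$ gives $\sigma_z>\chi_z$ at both ends. If $\mu_z=\chi_z$
at some end, this makes the signature tight. So $\mu_z>\chi_z$ at both ends.
Choose $z$ with $\tau_z\le\tau_{\bar z}$. By \eqref{eq:tau}, every step at the
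end $z$ has $t_v(\tau_z)\ge\tau_z$. The rigidity lemma with $j=\mu_z$ shows
that $(\mu_z,\sigma_z,\delta_z)$ is tight, and that a crossing step of order
$\chi_z$ has $t_v(\tau_z)=\tau_z$. By \eqref{eq:tau} again,
$\tau_{\bar z}=\tau_z$. So the same argument applies at $\bar z$, and both
triples are tight. Then the signature is tight, a contradiction.
\end{proof}

With the loss lemma, this proves the first assertion of
Theorem~\ref{thm:main}.

\subsection{Upper Bounds for Tight Trees}
In the next lemma, $s\le1/2$ is the probability of the less likely face.

\begin{lemma}[Drift Lemma]\label{lem:drift}
Let $b\in\{0,k\}$. Let $f$ be a bounded function of the coin such that
$H\le Cf$ everywhere and $Af\le(1-cs^b)f$ for small $s$. If $b=0$, then
$g_\nu^*$ decays exponentially. If $b=k$, then
\[
g_\nu^*\le C\sup_{s\le\nu^{-1/(2k)}}H/f+C\nu^{-1/2}.
\]
\end{lemma}
\begin{proof}
Away from the ends, $r_1$ is bounded below. So $Af\le(1-cs^b)f+Kr_1$ holds
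everywhere, for some $K$. By \eqref{eq:entropy}, the bounded function
$U=f+KH$ satisfies $AU\le U-cs^bf$, and $U\asymp f$. For $b=0$ we get
$AU\le(1-c)U$, and the claim follows from $H\le CU$.

For $b=k$ we get $A^if\le U$ for all $i$, and $\sum_{i<\nu}A^i(s^kf)\le CU$ by
telescoping. Let $\kappa$ be the supremum in the statement. Then
$H\le\kappa f+C\sqrt\nu\,s^kf$. Since $g_i$ decreases with $i$,
\[
g_\nu\le\frac1\nu\sum_{i<\nu}A^iH\le(\kappa+C\nu^{-1/2})\,U.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let the tree be tight. In case (a), $g_\nu^*$ decays exponentially. In case
(b), $g_\nu^*\le(\ln\nu)^{-\gamma+o(1)}$. In case (c), $g_\nu^*=O(\nu^{-c})$.
\end{theorem}
\begin{proof}
We apply the drift lemma to $f(z,s)=sW_z(G)$, $s\le1/2$, taking $z=0$ at the
fair coin. Our test functions make $f$ bounded and give $H\le Cf$. The
auxiliary ties contribute $O(sJ)$ to $Af$, so
\[
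Af-f=s\bigl(\cD+O(J)\bigr)
\]
for small $s$. In each case below, the negative bound that we find for $\cD$
dominates the term $O(J)$. The parameter $\epsilon>0$ is small. Constants in
estimates that display $\epsilon$ do not depend on it, and we fix $\epsilon$
before letting $s\to0$. Note that at a closed end, tightness gives
\begin{equation}\label{eq:closed}
V=O(J),\qquad S+X=O(sJ).
\end{equation}

\emph{Case 1: both ends are closed.} Take $W_0=W_1=e^{\epsilon G}$. By
\eqref{eq:exp} and \eqref{eq:closed},
\[
\cD\le\bigl(-\epsilon+C\epsilon^2+o(1)\bigr)Je^{\epsilon G}.
\]

\emph{Case 2: $z$ is open, $\bar z$ is closed, and (b) fails.} Take
$W_{\bar z}=e^{\epsilon G}$ and $W_z=e^{\eta G}$, where
$\eta=2k\epsilon\le1/(2k)$. At the closed end, the crossing nodes add at most
$O(Xs^{-1/2})=o(J)$ to the drift, so the bound of Case~1 still holds. At the
open end,
\[
\cD=D^\circ(e^{\eta G})+\sum_{\text{crossing}}w_ve^{\epsilon G_v},
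\]
and the last sum is $O(Xe^{\eta G/2})$. We evaluate the first term by
\eqref{eq:D}, in units of $e^{\eta G}$. The crossing nodes give at most
$-(1-C\eta)X$. The noncrossing steps give $O(\eta^2V)=O(\eta^2X)$. The
noncrossing skips have order greater than $\chi_z$, so they give
$O(s^{1/2}X)$. The term in $J$ is negative. Hence
$\cD\le-\frac12Xe^{\eta G}$ for small $\epsilon$ and $s$.

\emph{Case 3: both ends are open.} Let $a=\min_z(\mu_z-\chi_z)$ be attained at
$z$. By tightness, $J,V=O(s^aX)$ and $S=O(s^{a+1}X)$ at both ends. At $z$ we
also have $J\asymp s^aX$. Take
\[
W_z=e^{\epsilon G},\qquad
W_{\bar z}=e^{\epsilon G}+\epsilon^{3/2}e^{(\epsilon-a)G}.
\]
At either end put $Y=s^aXe^{\epsilon G}$ and
$L=\sum_{\text{crossing}}w_ve^{(\epsilon-a)G_v}$. The crossing nodes of least
order are steps, and the skips contribute $O(Ss^{-1/2})=o(Y)$ to $L$. So
$cY\le L\le CY$ for small $s$. At the end $z$, \eqref{eq:exp} gives
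\[
\cD=D(e^{\epsilon G})+\epsilon^{3/2}L
\le\bigl(-c\epsilon+C\epsilon^{3/2}+o(1)\bigr)Y .
\]
At the end $\bar z$, it gives
\[
\cD=D(e^{\epsilon G})+\epsilon^{3/2}\bigl(D(e^{(\epsilon-a)G})-L\bigr)
\le\bigl(C\epsilon^2-c\epsilon^{3/2}+o(1)\bigr)Y .
\]
Here $D(e^{(\epsilon-a)G})$ equals $D(e^{\epsilon G})$ if $a=0$, and is $o(Y)$
if $a\ge1$. Both drifts are therefore at most a negative multiple of $Y$.

In Cases 1--3, the ratio $(f-Af)/f$ is at least a constant multiple of $J$ at
a closed end, of $X$ at the open end of Case~2, and of $s^aX$ in Case~3. Each
of these is at least $cs^k$, and $H/f=O(s^{\epsilon/2})$. The drift lemma
gives $g^*_\nu=O(\nu^{-c})$. Under (a), closed ends have $\mu_z=1$, open ends
have $\chi_z=1$, and $a=0$ in Case~3. Then the three quantities are bounded
below, and the lemma applies with $b=0$.

\emph{Case 4: (b) holds at $z$.} Fix $1<M<1+\gamma$, so that $Q(M)<0$. Take
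$W_z=BG^M$ and $W_{\bar z}=G^M$. At the end $z$, \eqref{eq:power} gives
\[
\cD=B\,D^\circ(G^M)+O(XG^M)\le-XG^M
\]
if $B$ is large. At the closed end $\bar z$, \eqref{eq:D} and
\eqref{eq:closed} give
\[
\cD=-MJG^{M-1}+O(VG^{M-2})+O\bigl((S+BX)G^M\bigr)\le-\tfrac12JG^{M-1}.
\]
So the drift lemma applies with $b=k$. Since $H/f=O(G^{1-M})$, we get
$g_\nu^*=O((\ln\nu)^{1-M})$. Now let $M$ tend to $1+\gamma$.
\end{proof}

\subsection{Lower Bounds for Tight Trees}
\begin{lemma}\label{lem:linger}
Suppose that the condition in (a) fails at the end $z$. There is a constant
$c_0>0$ such that $g_\nu(z,s)\ge c_0H(s)$ whenever $\nu\ge1$ and
$s\le c_0/\nu$.
\end{lemma}
\begin{proof}
We have $\mu_z\ge2$, and either $\chi_z\ge2$ or $\mu_{\bar z}\ge2$. Consider
an end with no tie of order $1$. The $k$ blocks of weight $1$ leave the path
to the block of weight $0$ at $k$ different nodes. These are steps of order
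$1$, with $P(v)=1-O(s)$ and $s_v=s(1+O(s))$. If $\chi_z\ge2$, the $k$ steps at
the end $z$ all lead back to $z$. Otherwise both ends have $k$ such steps.

In either case, keep only these steps in each of the $\nu$ applications of
$A$. If $s\nu$ is small enough, the rare probability stays in $[s/2,2s]$, and
the retained coefficients sum to at least $(1-Cs)^\nu\ge1/2$. So
$g_\nu(z,s)\ge\frac12H(s/2)\ge\frac14H(s)$.
\end{proof}

\begin{theorem}\label{thm:lower}
In case (c), $g_\nu^*\ge c/\nu$. In case (b),
$g_\nu^*\ge(\ln\nu)^{-\gamma-o(1)}$.
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lem:linger} with $s=c_0/\nu$.

For the second, let (b) hold at $z$ and fix $M>1+\gamma$, so that $Q(M)>0$.
Take $W_z=G^M-K$ and $W_{\bar z}=0$. Since $\sum_vw_v\le1$, the drift at the
end $z$ is at least $D^\circ(G^M)$. By \eqref{eq:power}, this is positive for
$s$ below some $s_0$. For large $K$, Lemma~\ref{lem:trunc} gives a function
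$f\le Af$. Fix $s_1$ with $f(z,s_1)>0$.

Let $\nu$ be so large that $\theta=c_0/\nu<s_1$, and let
$I=\{(z,s):\theta\le s\le s_0\}$. Let $I'$ be the set of branching
distributions $\pi(v)$, with $v$ auxiliary, of the coins in $I$. Both faces of
a coin in $I'$ have probability at least $\theta^k$. So
$f\le C(\ln\nu)^{M-1}H$ on $I'$. At a coin in $I'\setminus I$, either $f=0$,
or Lemma~\ref{lem:linger} gives $g_\nu\ge c_0H$. Hence, for a small $c$
independent of $\nu$, the function
\[
h=c(\ln\nu)^{1-M}f-g_\nu
\]
is nonpositive on $I'\setminus I$. Also $h\le Ah$, because
$Ag_\nu=g_{\nu+1}\le g_\nu$.

Let $\Lambda=\sup_I h/H$. If $\Lambda>0$, then
$h\le Ah\le\Lambda AH=\Lambda(H-r_1)$ on $I$. This is impossible, since
$r_1/H$ has a positive lower bound on $I$. So $h\le0$ on $I$, and
$g_\nu(z,s_1)\ge c(\ln\nu)^{1-M}f(z,s_1)$. Now let $M$ tend to $1+\gamma$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with
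\eqref{eq:transfer}, complete the proof of Theorem~\ref{thm:main}.

\section{Peres-Style Algorithms, Old and New}
We write $(L,R)$ for an auxiliary node with subtree $L$ on the edge $0$ and
subtree $R$ on the edge $1$. We write $[x,y]$ for an output node that sends
$x$ to $0$ and $y$ to $1$. The original Peres algorithm is
$((00,11),[01,10])$.

\subsection{Four 3-bit Algorithms}\label{sec:three}
Let $O=[011,101]$. The following trees all have $O$ as their only output node:
\begin{align*}
\cT_1&=\bigl((((000,001),010),100),\ (O,(110,111))\bigr),\\
\cT_2&=\bigl((((001,000),010),100),\ (O,(110,111))\bigr),\\
\cT_3&=\bigl((((000,001),010),(110,100)),\ (O,111)\bigr),\\
\cT_4&=\bigl(((000,001),010),\ ((100,110),(O,111))\bigr).
\end{align*}
The tree $\cT_1$ gives table \eqref{eq:table}, and $\cT_2$ gives the same
table with the column $u_4$ complemented. In all four trees, $\mu_1=1$ and no
node of order $1$ is crossing at the end $1$. So that end is closed and tight,
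and the end $0$ decides the outcome.
\begin{center}
\begin{tabular}{c|c|c|c|c|c|l}
\hline
tree&$\mu_0$&$\sigma_0$&$\delta_0$&$\chi_0$&end $0$&$R_n^*$\\
\hline
$\cT_1$&2&2&3&$\infty$&closed, not tight&$\Theta(n)$\\
$\cT_2$&2&2&3&1&open&$O(n^{1-c})$\\
$\cT_3$&2&2&3&2&open&$n/(\log\log n)^{\log_2(5/4)+o(1)}$\\
$\cT_4$&2&$\infty$&2&$\infty$&closed, tight&$n/(\log n)^{\Theta(1)}$\\
\hline
\end{tabular}
\end{center}
In $\cT_3$, the root is a noncrossing skip of order $2$ with
$c_v=\Delta_v=2$, and $(110,100)$ is a crossing step of order $2$ with
$c_v=1$. Thus $Q(M)=2(2^M-2)-1$, and $2^\gamma=5/4$.

\subsection{A Fair Die from Four Tosses}
Peres's rule can be described as follows: produce output on the balanced
blocks, record whether each block is balanced, and read the other blocks bit
by bit. Apply the same rule with $k=4$ and $d=6$, so that the six balanced
blocks roll a fair die. The edge $1$ of the root leads to the output node. The
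edge $0$ leads to the prefix tree of the other ten blocks, with the nodes that
have one child contracted.

At the end $0$ the root is a skip of order $2$, no tie has order $1$, and no
node is crossing. So $\mu_0=\sigma_0=2$ and $\chi_0=\infty$. This natural
relative of the Peres algorithm is optimal at no nondegenerate coin.

\subsection{A 5-bit Algorithm}
Skips are not the only cause of loss. Start from the complete tree that reads
five bits in order. Exchange the leaf $00001$ with the subtree
$(00010,00011)$. Delete the leaf $01111$, contract its parent, and replace the
leaf $10111$ by $[10111,01111]$.

At the end $0$ there are no skips and no crossing nodes, and the only tie has
order $4$. The step $(00000,(00010,00011))$ has $F_{v^+}-tF_{v^-}=t^2$, so
$\delta_0\le3<\mu_0$. Again the tree is optimal at no nondegenerate coin.

\subsection{Balanced Trees}
By Theorem~\ref{thm:main}, it is enough to check optimality at a single
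nondegenerate coin. This gives a family of optimal algorithms that contains
the original one.

\begin{corollary}
Suppose that, in a tree for a coin, the two subtrees of every auxiliary node
have equally many leaves. Then the tree is optimal at every coin.
\end{corollary}
\begin{proof}
At the fair coin, every auxiliary $\pi(v)$ is again the fair coin. There
$g=Ag$ reads $g=(1-r_1/H)\,g$, and so $g=0$.
\end{proof}

\subsection{Loaded Dice}\label{sec:dice}
Now let $m\ge2$ be arbitrary. Call a base function \emph{sensitive} if, for
every ordered pair of distinct symbols $a,b$, it produces output on some block
that consists of $k-1$ copies of $a$ and one $b$.

\begin{theorem}\label{thm:dice}
Every binarization tree with a sensitive base function has
$R_n^*=O(n^{1-c})$ for some $c>0$. Conversely, for $m=2$, any family of output
nodes whose base function is not sensitive can be completed to a tree that is
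optimal at no nondegenerate coin.
\end{theorem}
\begin{proof}
Let $\Phi(\bp)=\sum_i\sqrt{p_i}-1$, and let $a$ and $b$ be the most likely and
second most likely symbols. Then $\Phi\asymp\sqrt{p_b}$ and $H\le2\Phi$. By
sensitivity, $r_1\ge cp_a^{k-1}p_b\ge c\Phi^2$.

Take a block $x$ of positive probability. Let $d(x)$ be the degree of the
output node above it, or $1$ if there is none. For each auxiliary node $v$ on
its path, let $y_v^{-2}$ be the probability under $\pi(v)$ of the edge taken.
Since $y_v\ge1$,
\[
\sum_v(y_v-1)\le\prod_vy_v-1=\bigl(d(x)\Pr(x)\bigr)^{-1/2}-1 .
\]
Take expectations, and use a block of $k-1$ copies of $a$ and one $b$ with
$d(x)\ge2$:
\[
kA\Phi\le\sum_x\sqrt{\Pr(x)/d(x)}-1
\le(1+\Phi)^k-1-c\sqrt{p_a^{k-1}p_b}.
\]
Hence $A\Phi\le(1-c)\Phi+C\Phi^2\le(1-c)\Phi+Kr_1$ for some $K$. By
\eqref{eq:entropy}, $U=\Phi+KH$ satisfies $AU\le U-c\Phi\le(1-c')U$ with
$c'>0$. So $g_\nu^*$ decays exponentially, and \eqref{eq:transfer} gives the
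bound.

For the converse, suppose that no block of weight $1$ at the end $z$ produces
output. Under the edge $z$ of the root, put a path of $k$ nodes that leads to
the block $z^k$ along edges labeled $z$. Attach one block of weight $1$ to
each of these nodes. Under the other edge of the root, put any tree on the
remaining blocks that contains the given output nodes. Then
$\sigma_z=2\le\mu_z$ and $\chi_z\ge3$. So the end $z$ is closed and not tight,
and Theorem~\ref{thm:main} applies.
\end{proof}

The base functions of the 3-face, 4-face, 3-bit, 4-bit and roulette algorithms
in~\cite{pae18} are all sensitive. So these algorithms, with no auxiliary
function omitted, are indeed asymptotically optimal, and their redundancy is
$O(n^{1-c})$ uniformly over the source. We do not know an exact test for
$m\ge3$, where several symbols can be rare at different scales.

\section*{Appendix: The Proof of Rigidity Lemma}
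Let $x$ be a block of weight $i<j$, and let $u(x)$ be the highest node on its
path with least weight $i$. The \emph{spine} of $x$ consists of the internal
nodes on the path from $u(x)$ to $x$. Since $i<\mu_z$, no node $v$ on the
spine is a tie, and $x$ lies below $v^-$. From $F_v=F_{v^-}(1+t_v)$ we get
\begin{equation}\label{eq:spine}
F_{u(x)}(\tau)=\tau^i\prod_{v\text{ on the spine}}\bigl(1+t_v(\tau)\bigr),
\end{equation}
and every factor of the product exceeds $1$.

A node of least weight $i<j$ has only one leaf of weight $i$ below it, because
two such leaves would separate at a tie of order $i$. This has two
consequences. First, each step or skip with $\alpha_v=i<j$ lies on the spine
of exactly one block, and that block has weight $i$. Second, for $1\le i<j$,
the relation $u(y)=v^+$ is a bijection between the blocks $y$ of weight $i$
and the steps and skips $v$ of order $i$.

We prove the following by induction on $i=0,\dots,j-1$. The spines of the
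blocks of weight less than $i$ contain only steps, and the blocks of weight
$i$ can be indexed as $x_I$ by the $i$-element subsets
$I\subseteq\{0,\dots,k-1\}$ so that
\begin{equation}\label{eq:ind}
F_{u(x_I)}(\tau)=\tau^i(1+\tau)^{\min I}.
\end{equation}
Here $\min\emptyset=k$. For $i=0$, the node $u(x_\emptyset)$ is the root and
the claim is clear.

Assume the claim for some $i\le j-2$. There are $\binom k{i+1}$ steps and
skips of order $i+1$. None lies on the spine of a block of weight less than
$i$, since those spines contain only steps, of order at most $i$. So all of
them are steps on the spines of the blocks $x_I$ of weight $i$, and by
hypothesis they have $t_v(\tau)\ge\tau$. By \eqref{eq:spine} and
\eqref{eq:ind}, the spine of $x_I$ has at most $\min I$ steps. It has exactly
that many only if it has no other nodes and all its steps have
$t_v(\tau)=\tau$. But
\[
\sum_{|I|=i}\min I=\binom k{i+1},
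\]
since each $(i+1)$-element set is $I\cup\{b\}$ for a unique pair with
$b<\min I$. So equality holds on every spine.

Number the steps on the spine of $x_I$ from the bottom, by
$b=0,\dots,\min I-1$. The step numbered $b$ has
\[
F_{v^-}(\tau)=\tau^i(1+\tau)^b,\qquad F_{v^+}(\tau)=\tau^{i+1}(1+\tau)^b .
\]
Give the lightest leaf below $v^+$ the index $I\cup\{b\}$. This completes the
induction.

We have shown that $t_v(\tau)=\tau$ for every step of order less than $j$. We
have also shown that every skip has $\alpha_v\ge j-1$, so $\sigma_z\ge j+1$.

It remains to bound $\delta_z$. Let $v$ be the step numbered $b$ on the spine
of $x_I$, where $|I|=i\le j-2$. By construction, the leaves of weight less
than $j$ below $v^-$ are the blocks $x_{I\cup N}$ with
$N\subseteq\{0,\dots,b-1\}$ and $i+|N|<j$. Those below $v^+$ are the blocks
$x_{I\cup\{b\}\cup N}$ with $N\subseteq\{0,\dots,b-1\}$ and $i+1+|N|<j$.
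Therefore
\[
F_{v^-}\equiv t^i(1+t)^b,\qquad F_{v^+}\equiv t^{i+1}(1+t)^b\pmod{t^j},
\]
and $2\ord(F_{v^+}-tF_{v^-})-\beta_v\ge2j-\beta_v\ge j$. For a step of order
at least $j$, the same quantity is at least $\beta_v\ge j$. Hence
$\delta_z\ge j$.\qed

\end{document}
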